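# The Price of Exact Reducibility: Space Bounds for Order-Independent Heavy Hitters

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel heavy hitter algorithms such as *Frequent* and *Topkapi* merge local summaries. The merged summary keeps its error guarantee, but it can change with the order and sharding of the data. We ask how much memory it takes to remove this dependence. Call a one-pass, insertion-only algorithm *reproducible* if, for every value of its random seed, its answer depends only on the multiset of items. Consider streams of length $N$ over $n$ items, with threshold $\phi\le 1/2$ and slack $\epsilon\le\phi/2$.

A deterministic reproducible replacement for one *Topkapi* majority cell takes $(1\pm o(1))\log n\log N$ bits as $n,N\to\infty$. For $n,N$ at least a large constant times $\epsilon^{-2}$, reproducible heavy hitters with failure probability $1/3$ take $\Theta((\phi^{-1}\log n+\epsilon^{-1}\log\phi^{-1})\log N)$ bits, not counting the seed. Without randomness, the loss against *Frequent* is quadratic. If $n\ge1/\phi$ and $N\ge100/\epsilon$, then $\Omega(d\log(2N/d))$ bits are needed, where $d=\min\{n,N,\epsilon^{-2}\}$. In particular, when also $n\le\min\{N,\epsilon^{-2}\}$, the exact histogram is optimal up to a constant factor.

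## 1 Introduction

Finding frequent items is a routine step in processing large data, and it is usually done in parallel. Each thread summarizes its share of the input, and the summaries are merged. The *Frequent* algorithm (*FA*) [17] supports this with $O(1/\epsilon)$ counters [1]. *Topkapi*, due to Mandal, Jiang, Shrivastava and Sarkar [14], speeds up updates by placing an *FA* summary of size one in each cell of a *Count-Min Sketch* (*CMS*) [5].

The two halves of a *Topkapi* cell behave differently under merging. The *CMS* counter is a sum, so it is the same for every schedule. The *FA* half is not: after reading three distinct items, it holds whichever came last. The definition of *reducibility* in [14] allows for this. Its authors note that the merged summary need not equal the sequential one, and they require only that it carry the same guarantees. Two runs on the same data with the same hash functions can therefore disagree, which complicates testing and the comparison of replicas.

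Is this concession necessary? One might hope that a better tie-breaking rule, or a different cell of similar size, would make merging exact. Linear sketches merge exactly, but they are larger, and the lower bounds that explain their size rely on deletions. Those bounds do not cover nonlinear order-independent summaries, such as minima of hash values, on streams with only insertions.

We show that the concession is necessary, even if only the final answer has to be independent of order.

**Our Contributions** 1) We determine the asymptotic size, including the leading constant, of a deterministic reproducible majority cell. 2) We determine the randomized space complexity of reproducible heavy hitters up to a constant factor, for $n,N\ge C\epsilon^{-2}$. 3) We prove that deterministic reproducible algorithms need $\Omega(\epsilon^{-2})$ bits once $n$ and $N$ reach order $\epsilon^{-2}$. This also holds for approximate top-$K$ with $\epsilon\le 1/(64K)$, even when $K=1$. 4) For small $\epsilon$, $n\ge\epsilon^{-2}$ and $N\ge(\epsilon^{-1}\log n)^C$, we determine the deterministic complexity within a factor $O(\log(1/\epsilon))$.

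## 2 Background

### 2.1 Notations

Items come from $[n]$, with $n\ge2$. A multiset is a nonnegative integer vector $f$ of size $|f|=\sum_i f_i$, and $e_i$ is one copy of item $i$. Logarithms are binary, and $C$ is a sufficiently large absolute constant.

The stream has length $N$. A correct *heavy hitters* answer is a set containing every $i$ with $f_i>\phi N$ and no $i$ with $f_i\le(\phi-\epsilon)N$. Throughout, $0<\epsilon\le\phi/2$ and $\phi\le1/2$. A correct *majority* answer is the item with $f_i>N/2$ if there is one, and is arbitrary otherwise. This is the task of the *FA* half of a *Topkapi* cell.

An algorithm uses $S$ bits if, for each value of its random seed $\omega$, it is a deterministic one-pass algorithm with at most $2^S$ states at each position. The seed, the position and $N$ are available for free, and computation is unrestricted. It has failure probability $\delta$ if it errs with probability at most $\delta$ on each fixed input.

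**Exactly Reducible Summary:** A summary is *exactly reducible* if, for each seed, it depends only on the multiset read, and merging the summaries of $f$ and $g$ gives the summary of $f+g$.

**Reproducible Algorithm:** An algorithm is *reproducible* if, for each seed $\omega$, its answer on streams of length $N$ is a function $A_\omega(f)$ of the multiset $f$. Its internal state may depend on the order.

The second condition is weaker. It is the symmetry requirement in the model of unordered distributed computation of Feldman et al. [8]. Our lower bounds assume only reproducibility, while our upper bounds are exactly reducible.

### 2.2 Exact Algorithms

The histogram is exactly reducible and can be stored in $\lceil\log\binom{N+n}{n}\rceil$ bits. For $n\le N$ this is $O(n\log(2N/n))$.

### 2.3 Approximate Algorithms

**Counter-based Algorithms:** The Boyer–Moore vote [4] solves majority in $\log n+\log N+O(1)$ bits and has a divide-and-conquer form [16]. *FA* solves heavy hitters deterministically in $O(\epsilon^{-1}(\log n+\log N))$ bits. Wang [19] proved that its space is essentially optimal for deterministic frequency estimation. With randomness, Bhattacharyya, Dey and Woodruff [3] obtain the optimal bound $O(\phi^{-1}\log n+\epsilon^{-1}\log\phi^{-1}+\log\log N)$. All these algorithms depend on the order.

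**Sketch-based Algorithms:** Linear sketches are exactly reducible and also allow deletions. For streams with deletions, Jowhari, Sağlam and Tardos [12] prove a randomized lower bound of $\Omega(\phi^{-1}\log^2 n)$ bits with polynomially bounded counts. Ganguly [9] proves a deterministic lower bound of $\Omega(\epsilon^{-2}\log\|f\|_1)$ bits for frequency estimation, and Nelson, Nguyen and Woodruff [18] give nearly matching sketches. General reductions from streaming algorithms to linear sketches [13; 11] also assume deletions.

The closest earlier work on our model is [8]. It shows that a streaming algorithm for a symmetric function can be run on any merge tree. It does not determine how much space it costs to choose a symmetric function among the valid approximate answers. To our knowledge, the best previous lower bounds for reproducible heavy hitters were the ordinary insertion-only bounds above.

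## 3 Our Results: The Cost of Reproducibility

### 3.1 Intuition

Suppose that an algorithm has seen a multiset $g$ and can no longer tell whether $u$ or $v$ came with it. An order-dependent algorithm can charge this loss to $g$, as *FA* does when it decrements counters. A reproducible algorithm cannot. The same $g$ is still present when the next copy of $u$ arrives, so the algorithm also confuses $g+Tu$ with $g+Tv$. For large $T$, the multiset $g$ is negligible and the confusion causes an error. The algorithm must therefore remember information at each of about $\log N$ scales.

The deterministic bounds use a second form of this observation: the number of copies of $i$ that the algorithm has lost track of can only grow as items are added. Correctness limits this loss to about $\epsilon N$. A monotone function with such a small range can be smoothed so that each other item changes it by $O(\epsilon)$. On random data over $r$ items, these changes accumulate like a random walk, to $O(\epsilon\sqrt r)$ times the standard deviation of one count. The state thus reveals individual counts until $r$ reaches order $\epsilon^{-2}$.

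### 3.2 Summary Descriptions

Our upper bounds come from three linear summaries, all built from known ideas.

**Bit counters [6]:** For each of the $\lceil\log n\rceil$ bit positions, count the arrivals whose identifier has a 1 there. A majority item has a 1 exactly where the count exceeds $N/2$.

**Filter and verify:** Keep two independent *CMS* arrays with pairwise independent hash functions. The first has $\lceil\log(6n)\rceil$ rows of $\lceil4/\phi\rceil$ counters. The second has $\lceil\log(12/\phi)\rceil$ rows of $\lceil2/\epsilon\rceil$ counters. Report the items whose two estimates both exceed $\phi N$. The separation of identification from estimation follows [3].

**Low-rank counters (cf. [18]):** Let $R(n,\eta)$ be the least rank of a real $n\times n$ matrix that is entrywise within $\eta$ of the identity. Take such a matrix for $\eta=\epsilon/4$, and store the inner products of $f$ with a rounded basis of its rows.

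### 3.3 Properties

The table lists the optimal number of bits for reproducible algorithms. Here $d=\min\{n,N,\epsilon^{-2}\}$.

| Problem | Bits | Range |
|---|---|---|
| Majority, deterministic | $(1\pm o(1))\log n\log N$ | $n,N\to\infty$ |
| Heavy hitters, failure $1/3$ | $\Theta((\phi^{-1}\log n+\epsilon^{-1}\log\phi^{-1})\log N)$ | $n,N\ge C\epsilon^{-2}$ |
| Heavy hitters, deterministic | $\Omega(d\log(2N/d))$, tight if $d=n$ | $n\ge1/\phi$, $N\ge100/\epsilon$ |
| Heavy hitters, deterministic | $\Omega\!\left(\frac{\log n\log N}{\epsilon^2\log(1/\epsilon)}\right)$ and $O\!\left(\frac{\log n\log N}{\epsilon^2}\right)$ | $\epsilon\le\frac1{400}$, $n\ge\epsilon^{-2}$, $N\ge(\epsilon^{-1}\log n)^C$ |

### 3.4 Practical Considerations

With 80-bit identifiers and $N=2^{32}$, a Boyer–Moore cell takes 113 bits. Any deterministic reproducible replacement takes at least 1840 bits, and bit counters take 2640. The constants in our other bounds are not optimized, and we make no claims about decoding time.

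The randomized bound needs order-independence for *every* seed. If one accepts order dependence with probability $\rho$, the random threshold idea of [10] applies. Run *FA* with error $\gamma N$, where $\gamma=\rho\epsilon\phi/4$, and report the estimates above a uniform $\tau\in[(\phi-\epsilon)N,(\phi-\epsilon/2)N]$. In every order the answer is $\{i:f_i>\tau\}$, unless $\tau\in[f_i-\gamma N,f_i)$ for one of at most $2/\phi$ items. That has probability at most $\rho$. For constant $\rho,\epsilon,\phi$, this takes only $O(\log n+\log N)$ bits.

## 4 Theoretical Analysis

### 4.1 Known Facts and Equivalent Multisets

We use the following published rank bounds.

**Theorem 4.1** *For $1/(2\sqrt n)\le\eta<1/4$, we have $R(n,\eta)=\Omega(\eta^{-2}\log n/\log(1/\eta))$* [2]. *For $1/n\le\eta<1/4$, we have $R(n,\eta)=O(\eta^{-2}\min\{\log n,(\log n/\log(1/\eta))^2\})$ (see* [18]*).*

We also use Fano's inequality. Suppose that $X$ is uniform on $q\ge2$ values and can be guessed from $Y$ with error probability at most $\delta\le1/2$. Then
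$$I(X;Y)\ge\kappa(q,\delta):=\log q-H_2(\delta)-\delta\log(q-1)\ge0,$$
where $H_2$ is the binary entropy. Note that $\kappa(q,0)=\log q$ and $\kappa(q,1/3)\ge0.08\log q$.

Fix a reproducible algorithm and a seed $\omega$. For $|f|=|f'|\le N$, write $f\sim f'$ if $A_\omega(f+w)=A_\omega(f'+w)$ for every multiset $w$ of size $N-|f|$. Let $[f]$ be the class of $f$. Parts (a) and (b) below are the usual state-equivalence argument, as in [8].

**Lemma 4.2** *(a) There are at most $2^S$ classes of multisets of any given size.*

*(b) If $f\sim f'$ and $|f|+|w|\le N$, then $f+w\sim f'+w$.*

*(c) If $g+u\sim g+v$, $T\ge1$ is an integer and $|g|+T|u|\le N$, then $g+Tu\sim g+Tv$.*

**Proof:** Feed each multiset to the algorithm in sorted order. Two multisets of equal size that reach the same state give the same answer under every continuation, which proves (a). Part (b) follows from the definition. For (c), add $(T-s-1)u+sv$ to both sides to get
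$$g+(T-s)u+sv\ \sim\ g+(T-s-1)u+(s+1)v,$$
and chain these equivalences over $s=0,\dots,T-1$. ∎

Lower bounds with deletions often encode data in geometrically growing layers and then delete the heavy layers [7; 12]. We use the same encoding, but we magnify the light layers by part (c) instead.

Let $X_1,\dots,X_L$ be independent of each other and of the seed. Let layer $v_j$ be a multiset determined by $X_j$, with nonrandom size. Put
$$u_j=v_1+\dots+v_j,\qquad g_j=v_{j+1}+\dots+v_L,\qquad h_j=g_j+T_ju_j,$$
where the $T_j\ge1$ are fixed integers such that $|h_j|\le N$.

**Lemma 4.3** *$S\ge\sum_{j=1}^L I_j$, where $I_j=I(X_j;[h_j]\mid\omega,X_{j+1},\dots,X_L)$.*

**Proof:** Let $f=v_1+\dots+v_L$. By Lemma 4.2(a) and the chain rule,
$$S\ge I(X_1,\dots,X_L;[f]\mid\omega)=\sum_jI(X_j;[f]\mid\omega,X_{j+1},\dots,X_L).$$
In term $j$, the conditioning fixes $g_j$. By Lemma 4.2(c), $[f]=[g_j+u_j]$ then determines $[h_j]$. Apply the data processing inequality. ∎

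Given the seed, $[h_j]$ determines the answer on every fixed completion $h_j+w$ to size $N$. This input is independent of the seed, so the algorithm's failure bound applies to it.

### 4.2 A Single Cell

**Theorem 4.4** *Let $N\ge16$. A reproducible majority algorithm with failure probability $\delta\le1/2$ has*
$$S\ge\kappa(n,\delta)\,(\log N-\log\log N-4).$$
*A deterministic exactly reducible summary with $\lceil\log n\rceil\lceil\log(N+1)\rceil$ bits exists.*

**Proof:** Bit counters give the upper bound. For the lower bound, put $\eta=1/\log N\le1/4$ and $s_0=0$, and define
$$w_j=\lfloor s_{j-1}/(1-2\eta)\rfloor+1,\qquad s_j=s_{j-1}+w_j.$$
Then $w_j>s_j/(2-2\eta)$. Also $s_j+1\le(2+4\eta)(s_{j-1}+1)$, so $s_j\le2^{(1+3\eta)j}$. Take $L=\lfloor\log(\eta N)/(1+3\eta)\rfloor$. Then $s_L\le\eta N$ and $L\ge\log N-\log\log N-4$.

Let $X_j$ be uniform in $[n]$, let $v_j=w_je_{X_j}$, and let $T_j=\lfloor(N-|g_j|)/s_j\rfloor$. We have $T_js_j\ge N-s_L\ge(1-\eta)N$, so $T_jw_j>N/2$. Thus $X_j$ is the majority of every completion of $h_j$. Fano's inequality gives $I_j\ge\kappa(n,\delta)$, and Lemma 4.3 finishes the proof. ∎

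### 4.3 Randomized Heavy Hitters

**Theorem 4.5** *Let $n,N\ge C\epsilon^{-2}$. The optimal space of a reproducible heavy hitters algorithm with failure probability $1/3$ is*
$$\Theta\big((\phi^{-1}\log n+\epsilon^{-1}\log\phi^{-1})\log N\big).$$
*An exactly reducible summary attains it.*

**Proof:** Combine the next two lemmas. ∎

**Lemma 4.6** *Filter and verify uses the stated space and fails with probability at most $1/3$.*

**Proof:** The space bound follows by counting counters. *CMS* never underestimates, so every $i$ with $f_i>\phi N$ is reported.

By Markov's inequality, a row of the first array overestimates a given item by more than $\phi N/2$ with probability at most $1/2$. With probability at least $5/6$, the first estimate therefore has error at most $\phi N/2$ on all $n$ items. In that case at most $2/\phi$ items pass the filter. The second array is independent of the first. It overestimates each of these items by more than $\epsilon N$ with probability at most $\phi/12$. The total failure probability is at most $1/6+1/6$. ∎

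**Lemma 4.7** *Every algorithm as in Theorem 4.5 has $S=\Omega(\phi^{-1}\log n\log N)$ and $S=\Omega(\epsilon^{-1}\log\phi^{-1}\log N)$.*

**Proof:** Let $L$ be the largest integer with $16+\dots+16^L\le\epsilon N/10$. Since $\epsilon N\ge\sqrt{CN}$, we have $L=\Omega(\log N)$.

Both bounds use $k\le1/(4\epsilon)$ disjoint blocks of $q$ items. The variable $X_j$ picks one uniform item from each block independently, and $v_j$ has $16^j$ copies of each picked item. The layers have total size at most $N/40$, and $|u_j|<\frac{16}{15}k16^j$.

*First bound.* Take $k=\lfloor1/(2\phi)\rfloor$, $q=\lfloor n/k\rfloor\ge\sqrt n$, and $T_j=\lfloor(N-|g_j|)/|u_j|\rfloor$. Then $T_j|u_j|\ge39N/40$. Each item picked by $X_j$ occurs in $h_j$ at least $T_j16^j>N/(2k)\ge\phi N$ times.

Complete $h_j$ with copies of item 1. A correct answer contains all $k$ picked items and has at most $2/\phi\le8k$ elements, so it leaves at most $2^{8k}$ possibilities for $X_j$. Spending one bit to say whether the answer is correct gives
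$$H(X_j\mid\text{answer})\le1+8k+\tfrac13k\log q.$$
Hence $I_j\ge\frac23k\log q-9k=\Omega(\phi^{-1}\log n)$.

*Second bound.* Take $k=\lfloor1/(4\epsilon)\rfloor$ and $q=\lfloor1/(2\phi)\rfloor+1$, so that $kq<n$. Take $T_j=\lceil1.6\epsilon N/16^j\rceil$. Then $1.6\epsilon N\le T_j16^j\le1.7\epsilon N$, and
$$|h_j|\le N/40+\tfrac{16}{15}\cdot1.7\cdot N/4<N/2.$$
An item picked by $X_j$ occurs at least $1.6\epsilon N$ times in $h_j$. Any other item occurs at most $1.7\epsilon N/15+\epsilon N/10<\epsilon N/2$ times.

Fix a block, and append $\lfloor(\phi-3\epsilon/2)N\rfloor$ copies of each of its first $q-1$ items. This adds at most $N/2$ arrivals. Pad to size $N$ with an item outside all blocks. Among these $q-1$ items, a picked one now has frequency above $\phi N$, and an unpicked one has frequency at most $(\phi-\epsilon)N$.

A correct answer thus identifies the pick in this block: if none of the $q-1$ items is reported, the pick is the last item. The picks are independent, so Fano's inequality gives $I_j\ge0.08k\log q=\Omega(\epsilon^{-1}\log\phi^{-1})$.

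Lemma 4.3 now gives both bounds. ∎

### 4.4 Deterministic Heavy Hitters

**Theorem 4.8** *Let $n\ge1/\phi$, $N\ge100/\epsilon$ and $d=\min\{n,N,\epsilon^{-2}\}$. Every deterministic reproducible heavy hitters algorithm has $S=\Omega(d\log(2N/d))$. When $d=n$, the exact histogram is optimal up to a constant factor.*

The proof rests on the following lemma, which extracts a smooth frequency estimator from an arbitrary algorithm. Put
$$\lambda=12\epsilon,\qquad Q=\{f:\ |f|\le N/6,\ \|f\|_\infty\le\phi N/4\}.$$

**Lemma 4.9** *Let $N\ge100/\epsilon$, and fix a deterministic reproducible heavy hitters algorithm. For each item $i$ there is a function $F_i:Q\to\mathbb R$ such that, whenever the arguments lie in $Q$:*

1. *$F_i(f)=F_i(f')$ if $f\sim f'$.*
2. *$F_i(f+e_i)-F_i(f)\in[1/4,1]$.*
3. *$F_i(f+e_j)-F_i(f)\in[-\lambda,0]$ for $j\ne i$.*

**Proof:** Fix $i$, and define
$$E(f)=\min\{f'_i:f'\sim f\},\qquad D(f)=f_i-E(f)\ge0.$$

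*The loss $D$ is monotone.* Let $f'$ attain the minimum for $f$, and let $|f|+|w|\le N$. Lemma 4.2(b) gives $f'+w\sim f+w$. So $E(f+w)\le E(f)+w_i$, which means $D(f+w)\ge D(f)$.

*The loss is bounded.* Suppose that $f_i\le\phi N$ and $|f|-f_i\le N/3$. Append $t=\lfloor\phi N\rfloor+1-f_i$ copies of $i$, and pad to size $N$ with another item. There is room, because $N/3+N/2+1\le N$. The algorithm must report $i$. It therefore reports $i$ on the same completion of each $f'\sim f$, and correctness gives $f'_i+t>(\phi-\epsilon)N$. Hence
$$D(f)<\epsilon N+1\le\Delta:=1.01\epsilon N.$$

*Smoothing in the other coordinates.* We take a Lipschitz envelope, in the manner of McShane [15]. On $Q_i=\{f:f_i\le\phi N,\ |f|-f_i\le N/6\}$, define
$$G(f)=\max\{D(f+w)-\lambda|w|:\ w\text{ a multiset},\ w_i=0,\ |w|\le N/6\}.$$
By the previous two steps, $G$ is monotone and $0\le G\le\Delta$. The quantity
$$f_i-G(f)=\min_w\{E(f+w)+\lambda|w|\}$$
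is the same for equivalent members of $Q_i$, by Lemma 4.2(b).

Let $j\ne i$, and let $w$ attain the maximum for $f+e_j\in Q_i$. Since $G\ge0$, we have $|w|\le\Delta/\lambda\le N/6-1$. So $w+e_j$ is allowed in the maximum for $f$, and
$$0\le G(f+e_j)-G(f)\le\lambda.$$

*Smoothing in coordinate $i$.* Let $W=\lfloor3\phi N/4\rfloor\ge1.49\epsilon N$. For $f\in Q$ and $0\le s\le W$ we have $f+se_i\in Q_i$. Define
$$F_i(f)=\frac1W\sum_{s=0}^{W-1}\big(f_i+s-G(f+se_i)\big).$$
Properties 1 and 3 hold term by term. The sum telescopes to give
$$F_i(f+e_i)-F_i(f)=1-\frac{G(f+We_i)-G(f)}W\in[1-\Delta/W,\,1].$$
Since $\Delta/W<3/4$, property 2 follows. ∎

**Proof of Theorem 4.8:** Let $r=\lceil d/40000\rceil$, so that $2r\le n$. Let $L$ be the largest integer such that
$$B:=(3^L-1)/2\le\min\{N/(6r),\ \phi N/4\}.$$
The right side is at least 1. It is also at least $N/(6d)$, because $r\le d$ and $d\ge1/\phi$. Thus $L\ge1$ and $L=\Omega(\log(2N/d))$.

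For $z\in\{0,\dots,B\}^r$, let $f(z)$ have $z_i$ copies of item $i$ and $B-z_i$ copies of item $r+i$, for each $i\le r$. These multisets lie in $Q$ and all have size $rB$. Put $\Phi_i(z)=F_i(f(z))$.

Increasing $z_j$ by one removes a copy of $r+j$ and adds a copy of $j$. By Lemma 4.9, this raises $\Phi_i$ by at least $1/4$ if $j=i$. Otherwise it changes $\Phi_i$ by at most $\lambda$ in absolute value.

Now let $z_i=\sum_{t=0}^{L-1}3^tX_{t,i}$, where the $X_{t,i}$ are independent fair bits. Fix $t$ and $i$, and condition on all digits above position $t$ in all coordinates. The $z_j$ remain independent, and each has variance less than $\frac9{32}9^t$. Let $\mu(a)$ be the conditional mean of $\Phi_i$ given $z_i=a$.

Every possible value of $z_i$ with $X_{t,i}=1$ exceeds every possible value with $X_{t,i}=0$ by more than $3^t/2$. The corresponding values of $\mu$ therefore differ by more than $3^t/8$. Some threshold separates the two groups of means with margin $3^t/16$ on each side.

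By the Efron–Stein inequality,
$$\operatorname{Var}(\Phi_i\mid z_i)\le\lambda^2\sum_{j\ne i}\operatorname{Var}(z_j)\le\tfrac9{32}\lambda^2(r-1)9^t.$$
By Chebyshev's inequality, comparing $\Phi_i$ with the threshold recovers $X_{t,i}$ with error probability at most
$$72\lambda^2(r-1)=10368\,\epsilon^2(r-1)<1/3.$$

The class $[f(z)]$ determines $\Phi_i$. Lemma 4.2(a), the chain rule, independence of the digits and Fano's inequality now give
$$S\ge I(X;[f(z)])\ge\sum_{t,i}I(X_{t,i};[f(z)]\mid X_{>t})\ge0.08\,rL.$$
This is the lower bound. Section 2.2 gives the matching upper bound when $d=n$. ∎

The same bound applies to top-$K$, even when no counts are reported. An *$\epsilon$-approximate top-$K$* answer is a set of $K$ items such that $f_a\ge f_b-\epsilon N$ whenever $a$ is in the set and $b$ is not. *FA* finds one with $O(1/\epsilon)$ counters.

**Corollary 4.10** *Let $\epsilon\le1/(64K)$, $n\ge6K$ and $N\ge100/\epsilon$. Deterministic reproducible $\epsilon$-approximate top-$K$ needs $\Omega(d\log(2N/d))$ bits, where $d=\min\{n,N,\epsilon^{-2}\}$.*

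**Proof:** Reserve $4K$ items. On the remaining items we solve heavy hitters with length $N'=\lfloor N/4\rfloor$, threshold $\phi'=1/(2K)$ and slack $16\epsilon$. Let $\tau=\lfloor N/(3K)\rfloor\ge N'/K$.

Run the top-$K$ algorithm on the input $f$. To decide whether to report $i$, simulate the following continuation from the resulting state. Append $\tau+\lceil\epsilon N\rceil-\lfloor\phi'N'\rfloor$ copies of $i$, and $\tau$ copies of each of $K$ reserved items. The length is now at most $11N/12+\epsilon N+1\le N$. Pad to $N$ with the other $3K$ reserved items, using each at most $\tau$ times. Report $i$ if it is in the top-$K$ answer.

If $f_i>\phi'N'$, the final count of $i$ exceeds $\tau+\epsilon N$. Omitting $i$ would require $K$ other items with counts above $\tau$, which is impossible since $K\tau\ge N'$.

If $i$ is reported, some reserved item of count $\tau$ is omitted. The final count of $i$ is then at least $\tau-\epsilon N$, so $f_i>\phi'N'-2\epsilon N-2\ge(\phi'-16\epsilon)N'$.

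The new algorithm is correct and reproducible, and it has the same states. Apply Theorem 4.8, noting that the universe size, length and slack changed only by constant factors. ∎

### 4.5 Large Universes

**Theorem 4.11** *Let $\epsilon\le1/400$, $n\ge\epsilon^{-2}$ and $N\ge(\epsilon^{-1}\log n)^C$. The optimal space $S^*$ of a deterministic reproducible heavy hitters algorithm satisfies*
$$S^*=\Omega\big(R(n,96\epsilon)\log N\big),\qquad S^*=O\big(R(n,\epsilon/4)\log N\big).$$
*In particular, $S^*=\Omega(\epsilon^{-2}\log n\log N/\log(1/\epsilon))$ and $S^*=O(\epsilon^{-2}\log n\log N)$. If also $n\le\epsilon^{-O(1)}$, then $S^*=\Theta(\epsilon^{-2}\log N)$.*

The factor $\log(1/\epsilon)$ between the explicit bounds comes from Theorem 4.1, and we do not close it.

**Proof:** For the upper bound, take a matrix of rank $r=R(n,\epsilon/4)$ within $\epsilon/4$ of the identity. Choose $r$ of its rows that span the largest volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$.

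Round the entries of the chosen rows to the nearest multiples of $\epsilon/(8r)$, and maintain their inner products with $f$. These give every $f_i$ within $\epsilon N/4+\epsilon N/16<\epsilon N/2$. Report the items with estimate above $(\phi-\epsilon/2)N$. Each of the $r$ counters takes $O(\log(Nr/\epsilon))=O(\log N)$ bits.

For the lower bound, put $r_0=R(n,96\epsilon)$ and $m=\lfloor N^{1/4}\rfloor$. We have $r_0\ge2$, since a $2\times2$ matrix within $1/4$ of the identity is nonsingular. By Theorem 4.1 and the choice of $C$, we have $N^{1/8}\ge\max\{r_0,100/\epsilon\}$. Lemma 4.12 below and Lemma 4.2(a) give
$$2^S\ge\binom{m+r_0-1}{r_0-1}\ge(m/r_0)^{r_0-1},$$
so $S=\Omega(r_0\log N)$. The explicit bounds follow from Theorem 4.1. ∎

**Lemma 4.12** *In this setting, every deterministic reproducible heavy hitters algorithm has a set of $r_0$ items on which distinct multisets of size $m$ are inequivalent.*

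**Proof:** Call $u-v$ a *relation* if $u\sim v$ and $|u|=|v|=m$. Let $J$ be a maximal set of items that contains the support of no nonzero relation. It suffices to show that $r:=|J|\ge r_0$. Suppose that $r<r_0$.

For each $j\notin J$, maximality gives a relation $z^{(j)}=u^{(j)}-v^{(j)}$ supported on $J\cup\{j\}$, with $|z^{(j)}_j|\ge1$. These relations are linearly independent, so their real span $V$ has codimension $r$. We claim that
$$\|x\|_\infty\le96\epsilon\|x\|_1\qquad\text{for all }x\in V.\tag{1}$$

*Reduction to sparse vectors.* Suppose that $x\in V$ has at least $r+2$ nonzero coordinates. Counting constraints gives a nonzero $x'\in V$, supported within the support of $x$, with $\sum_k\operatorname{sign}(x_k)x'_k=0$. For small $t$, both $x+tx'$ and $x-tx'$ have the same $\ell_1$ norm as $x$. So every extreme point of $\{x\in V:\|x\|_1\le1\}$ has at most $r+1$ nonzero coordinates. By convexity, it suffices to prove (1) for such $x$.

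*Averaging the estimator.* Fix such an $x$, and let $U=J\cup\operatorname{supp}(x)$, so that $|U|\le2r_0$. Let
$$c=\sum_{j\in U\setminus J}\min(u^{(j)},v^{(j)}),$$
where minima are taken coordinatewise. Let $q=\lceil N^{3/4}\rceil$, and let $y$ be uniform on $\{0,\dots,q-1\}^U$. Every multiset $c+y+w$ with $|w|\le m$ has size at most $r_0m+2r_0q+m\le6N^{7/8}\le0.06\epsilon N$, so it lies in $Q$.

For $i,k\in U$, define
$$M_{ik}=\mathbb E\,[F_i(c+y+e_k)-F_i(c+y)].$$
By Lemma 4.9, $M_{ii}\ge1/4$ and $|M_{ik}|\le\lambda$ for $k\ne i$.

Let $w$ be a multiset on $U$ with $|w|\le m$, and insert its elements one at a time. For each partial multiset $w'$, the distributions of $y+w'$ and $y$ are within total variation distance $m/q$. Each increment function of $F_i$ takes values in an interval of length at most 1. Summing over the insertions gives
$$\big|\mathbb E F_i(c+y+w)-\mathbb E F_i(c+y)-(Mw)_i\big|\le m^2/q.\tag{2}$$

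For $j\in U\setminus J$, let $z^+$ and $z^-$ be the positive and negative parts of $z^{(j)}$. Since $c$ contains the common part of $u^{(j)}$ and $v^{(j)}$, Lemma 4.2(b) gives $c+y+z^+\sim c+y+z^-$ for every $y$. Each $F_i$ agrees on these two multisets. Applying (2) to both yields
$$\|Mz^{(j)}\|_\infty\le2m^2/q\le\lambda.$$

Now $x=\sum_{j\in U\setminus J}(x_j/z^{(j)}_j)z^{(j)}$, so $\|Mx\|_\infty\le\lambda\|x\|_1$. On the other hand, $|(Mx)_i|\ge|x_i|/4-\lambda\|x\|_1$ for each $i\in U$. Hence $|x_i|\le8\lambda\|x\|_1$, which proves (1).

*The rank bound.* The last step is the standard duality argument for linear sketches. By (1) and the Hahn–Banach theorem, for each $i\in[n]$ there is $a^{(i)}\in\mathbb R^n$ with $\|a^{(i)}\|_\infty\le96\epsilon$ and $\langle a^{(i)},x\rangle=x_i$ for all $x\in V$. The matrix with rows $e_i-a^{(i)}$ is within $96\epsilon$ of the identity. Its rows lie in $V^\perp$, so its rank is at most $r<r_0$. This contradicts the definition of $r_0$. ∎
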